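# A short proof of strong convergence for two extragradient methods for variational inequalities in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorems of Thong, Dong, Li, Thang, Nghia and Van for two inertial viscosity subgradient extragradient methods. The hypotheses, including those on the parameters, are unchanged. The problem is solvable, the mapping $A$ is pseudomonotone, and $\|A\cdot\|$ is weakly sequentially lower semicontinuous on the feasible set. In addition, $A$ is Lipschitz continuous for the first method and uniformly continuous on bounded sets for the second. Both theorems follow from one inequality for the unsquared distance to the limit, used along one set of indices. We need no preliminary proof that the iterates are bounded and no convergence lemma for recursive inequalities.

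*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15.

*Key words and phrases.* Subgradient extragradient method, viscosity method, pseudomonotone mapping, strong convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $A:H\to H$ is a mapping. The *variational inequality problem* asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1.1}$$

We write $S=\mathrm{VI}(C,A)$ for the set of its solutions.

Korpelevich's extragradient method [10] for (1.1) projects twice onto $C$ at every step. Censor, Gibali and Reich [4] showed that the second projection can be taken onto a half-space $T_n\supset C$:

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_{T_n}(x_n-\lambda Ay_n).\tag{1.2}$$

For monotone Lipschitz mappings, Kraikaew and Saejung [11] obtained norm convergence by adding a Halpern step to (1.2).

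Thong et al. [18] combined (1.2) with an inertial term, Moudafi's viscosity step [14] and two step size rules that need no Lipschitz constant. Their main results [18, Theorems 3.5 and 3.10] give strong convergence for pseudomonotone mappings under the conditions recalled in Section 3.

Their proof first bounds the iterates by induction. It then derives two estimates for the squared distance to the limit and applies a lemma of Saejung and Yotkaew [15] on real sequences. General theorems for sequences of quasinonexpansive mappings are available [1, 9], but quoting one only moves this work elsewhere. For example, the proof of [9, Theorem 2.3] has the same three stages. Other lemmas on real sequences can serve in the last stage; see [7] and [2, Lemma 3.1].

The shortest argument of this kind known to us, and the closest to ours, was given by Sulaver [17, Lemmas 2.1 and 2.2] for a resolvent scheme without inertia. It needs only one recursion for the squared distance, but it retains the boundedness induction and a lemma on real sequences. This suggests the following question.

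**Question.** *Can the theorems of [18] be proved directly, under the same hypotheses, without these three stages?*

We show that they can. Suppose that the distance to the intended limit exceeds $\varepsilon$ infinitely often. Then infinitely many steps end at distance greater than $\varepsilon$ and fail to reduce the distance by a fixed multiple of the viscosity weight. At such a step, we pair the iteration formula with the unit vector pointing from the limit to the new iterate. The resulting inequality shows that, along these steps, the iterates are bounded, the residuals vanish, and a hyperplane strictly separates the iterates from $S$. A weak cluster point then gives a contradiction.

We also treat the two algorithms together. One lemma identifies the weak cluster points for both and shows that the line search terminates.

Section 2 contains the elementary facts that we use. Section 3 states the algorithms, proves the theorem and compares the proof with earlier ones. Section 4 concludes.

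## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We use Banach's contraction principle and the fact that bounded sequences in $H$ have weakly convergent subsequences. We also use two standard properties of the metric projection $P_K$ onto a nonempty closed convex set $K$ (see [6]). It is nonexpansive, and for $w\in H$ and $t\in K$,

$$t=P_Kw\iff\langle w-t,x-t\rangle\le0\quad\forall x\in K.\tag{2.1}$$

Everything else is proved below.

**Definition 2.1.** The mapping $A$ is *pseudomonotone on $H$* if, for all $x,y\in H$,

$$\langle Ax,y-x\rangle\ge0\implies\langle Ay,y-x\rangle\ge0.$$

The next two facts are well known; see [8] for the first and [5] for the second, which is Minty's lemma.

**Lemma 2.2.** *Let $A$ be pseudomonotone on $H$ and uniformly continuous on bounded sets. Then:*

(1) *$A$ is bounded on bounded sets.*

(2) *$S=\{q\in C:\langle Ax,x-q\rangle\ge0\ \ \forall x\in C\}$. In particular, $S$ is closed and convex.*

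*Proof.* (1) On the ball $\|x\|\le R$, choose an integer $m\ge1$ such that $\|x-y\|\le R/m$ implies $\|Ax-Ay\|\le1$. Cutting the segment $[0,x]$ into $m$ equal parts gives $\|Ax\|\le\|A0\|+m$.

(2) Pseudomonotonicity gives the inclusion $\subset$. If $q$ belongs to the right-hand side and $x\in C$, then $\langle A(q+t(x-q)),x-q\rangle\ge0$ for $0<t\le1$. Letting $t\to0$ gives $q\in S$. □

## 3. Main results

We keep the hypotheses of [18] and their numbering. Condition 5 is condition (3.14) of that paper.

**Condition 1.** $C$ is a nonempty closed convex subset of $H$.

**Condition 2.** $A$ is pseudomonotone and $L$-Lipschitz continuous on $H$.

**Condition 2′.** $A$ is pseudomonotone on $H$ and uniformly continuous on every bounded set.

**Condition 3.** $S\neq\emptyset$.

**Condition 4.** $g:H\to H$ is a contraction with constant $\kappa\in[0,1)$, and the numbers $\beta_n\in(0,1)$ and $\tau_n>0$ satisfy

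$$\beta_n\to0,\qquad\sum_{n=1}^\infty\beta_n=\infty,\qquad\frac{\tau_n}{\beta_n}\to0.$$

**Condition 5.** If $\{t_k\}\subset C$ and $t_k\rightharpoonup q$, then $\|Aq\|\le\liminf_{k\to\infty}\|At_k\|$.

Note that Condition 2 implies Condition 2′.

Both algorithms start from $x_0,x_1\in H$, $\alpha>0$ and $\mu\in(0,1)$. For $n\ge1$, put $\alpha_n=\min\{\alpha,\tau_n/\|x_n-x_{n-1}\|\}$, with $\alpha_n=\alpha$ if $x_n=x_{n-1}$, and compute

$$\begin{aligned}
\vartheta_n&=x_n+\alpha_n(x_n-x_{n-1}),\\
y_n&=P_C(\vartheta_n-\lambda_nA\vartheta_n),\\
T_n&=\{z\in H:\langle\vartheta_n-\lambda_nA\vartheta_n-y_n,z-y_n\rangle\le0\},\\
z_n&=P_{T_n}(\vartheta_n-\lambda_nAy_n),\\
x_{n+1}&=\beta_ng(x_n)+(1-\beta_n)z_n.
\end{aligned}\tag{3.1}$$

By construction $\|\vartheta_n-x_n\|\le\tau_n$, and $C\subset T_n$ by (2.1). We abbreviate

$$\rho_n=\|\vartheta_n-y_n\|^2+\|z_n-y_n\|^2,\qquad b_n=2\langle A\vartheta_n-Ay_n,z_n-y_n\rangle.$$

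The algorithms differ only in the choice of $\lambda_n$.

**Algorithm 1.** Fix $\lambda_1>0$ and numbers $\eta_n\ge0$ with $\sum_n\eta_n<\infty$. Run (3.1) with

$$\lambda_{n+1}=\begin{cases}\min\{\mu\rho_n/b_n,\ \lambda_n+\eta_n\}&\text{if }b_n>0,\\ \lambda_n+\eta_n&\text{otherwise.}\end{cases}\tag{3.2}$$

**Algorithm 2.** Fix $\gamma>0$ and $l\in(0,1)$. Call $s>0$ *accepted at* $w\in H$ if the point $t=P_C(w-sAw)$ satisfies

$$s\|Aw-At\|\le\mu\|w-t\|,\tag{3.3}$$

and *rejected at* $w$ otherwise. Run (3.1) with $\lambda_n$ the largest of $\gamma,\gamma l,\gamma l^2,\dots$ that is accepted at $\vartheta_n$.

We begin with the lemma that identifies solutions. The perturbation of the test point in its proof is due to Vuong [19]; see also [3].

**Lemma 3.1.** *Let Conditions 1, 2′ and 5 hold. Let $w_k\rightharpoonup q$, $s_k>0$ and $t_k=P_C(w_k-s_kAw_k)$. Then $q\in S$ in each of the following cases:*

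(a) *$\inf_ks_k>0$ and $w_k-t_k\to0$;*

(b) *$s_k\to0$ and $s_k$ is rejected at $w_k$ for every $k$.*

*Proof.* In both cases,

$$w_k-t_k\to0,\qquad Aw_k-At_k\to0,\qquad\frac{w_k-t_k}{s_k}\to0.\tag{3.4}$$

In case (a) this follows at once from the hypotheses and uniform continuity. In case (b), the sequences $\{Aw_k\}$, $\{t_k\}$ and $\{At_k\}$ are bounded, by Lemma 2.2(1) and the nonexpansiveness of $P_C$. The rejection inequality $\mu\|w_k-t_k\|<s_k\|Aw_k-At_k\|$ therefore gives the first limit. Uniform continuity gives the second, and the rejection inequality then gives the third.

Thus $t_k\rightharpoonup q$, and $q\in C$ because $C$ is closed and convex. If $Aq=0$, then $q\in S$. Otherwise $\liminf_k\|At_k\|>0$ by Condition 5. Fix $x\in C$. By (2.1) and (3.4),

$$\langle At_k,t_k-x\rangle\le\epsilon_k:=\Big\langle\frac{w_k-t_k}{s_k}+At_k-Aw_k,\ t_k-x\Big\rangle\to0.$$

For large $k$ put $p_k=x+\epsilon_kAt_k/\|At_k\|^2$. Then $p_k\to x$ and $\langle At_k,p_k-t_k\rangle\ge0$. Pseudomonotonicity gives $\langle Ap_k,p_k-t_k\rangle\ge0$. Since $Ap_k\to Ax$ and $p_k-t_k\rightharpoonup x-q$, we obtain $\langle Ax,x-q\rangle\ge0$. Hence $q\in S$ by Lemma 2.2(2). □

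The next lemma contains all that we need about the step sizes. The convergence of the sequence (3.2) is due to Liu and Yang [12].

**Lemma 3.2.** *Let Conditions 1 and 5 hold, with Condition 2 for Algorithm 1 or Condition 2′ for Algorithm 2. Then the step sizes are well defined and positive, and:*

(1) *there are $\nu\in(0,1)$ and $n_0$ such that $\lambda_nb_n\le\nu\rho_n$ for all $n\ge n_0$;*

(2) *if $\vartheta_{n_k}\rightharpoonup q$ and $\rho_{n_k}\to0$, then $q\in S$.*

*Proof.* *Algorithm 1.* Since $b_n\le L\rho_n$, we have $\lambda_{n+1}\ge\min\{\mu/L,\lambda_n\}$. So $\inf_n\lambda_n>0$, and (2) follows from Lemma 3.1(a). The sequence $\lambda_n-\sum_{j<n}\eta_j$ is nonincreasing and bounded below, so $\lambda_n$ has a positive limit. By (3.2), $\lambda_nb_n\le\mu(\lambda_n/\lambda_{n+1})\rho_n$. This gives (1) for any $\nu\in(\mu,1)$.

*Algorithm 2.* Suppose that every $\gamma l^m$ is rejected at $\vartheta_n$. Lemma 3.1(b), applied to a constant sequence, gives $\vartheta_n\in S$. But then $P_C(\vartheta_n-\gamma A\vartheta_n)=\vartheta_n$ by (2.1), so $\gamma$ is accepted, a contradiction. Thus $\lambda_n$ exists. By (3.3),

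$$\lambda_nb_n\le2\mu\|\vartheta_n-y_n\|\,\|z_n-y_n\|\le\mu\rho_n,$$

which is (1). For (2), use Lemma 3.1(a) if $\inf_k\lambda_{n_k}>0$. Otherwise pass to a subsequence with $\lambda_{n_k}<\gamma$ and $\lambda_{n_k}\to0$. Then $\lambda_{n_k}/l$ is rejected at $\vartheta_{n_k}$, and Lemma 3.1(b) applies. □

The last lemma is the usual descent estimate, which goes back to [4].

**Lemma 3.3.** *In the setting of Lemma 3.2, for every $u\in S$ and $n\ge n_0$,*

$$\|z_n-u\|^2\le\|\vartheta_n-u\|^2-(1-\nu)\rho_n.\tag{3.5}$$

*Proof.* We have

$$\begin{aligned}
\langle\vartheta_n-\lambda_nAy_n-z_n,u-z_n\rangle&\le0&&\text{by (2.1), since }u\in T_n,\\
\langle\vartheta_n-\lambda_nA\vartheta_n-y_n,z_n-y_n\rangle&\le0&&\text{since }z_n\in T_n,\\
\lambda_n\langle Ay_n,u-y_n\rangle&\le0&&\text{by Lemma 2.2(2).}
\end{aligned}$$

Twice their sum reads

$$2\langle\vartheta_n-z_n,u-z_n\rangle+2\langle\vartheta_n-y_n,z_n-y_n\rangle\le\lambda_nb_n.$$

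By the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, the left-hand side equals $\|z_n-u\|^2-\|\vartheta_n-u\|^2+\rho_n$. Now apply Lemma 3.2(1). □

We can now prove Theorems 3.5 and 3.10 of [18] together.

**Theorem 3.4.** *Let Conditions 1, 3, 4 and 5 hold. Let $\{x_n\}$ be generated by Algorithm 1 under Condition 2, or by Algorithm 2 under Condition 2′. Then $\{x_n\}$ converges strongly to the unique point $u^*\in S$ with $u^*=P_Sg(u^*)$.*

*Proof.* The set $S$ is nonempty, closed and convex, so the contraction $P_S\circ g$ has a unique fixed point $u^*$. Put $v=g(u^*)-u^*$. By (2.1),

$$\langle v,q-u^*\rangle\le0\quad\forall q\in S.\tag{3.6}$$

Let

$$a_n=\|x_n-u^*\|,\qquad\delta_n=\|\vartheta_n-u^*\|-\|z_n-u^*\|.$$

By (3.5), $\delta_n\ge0$ for $n\ge n_0$. Suppose that, for some $\varepsilon>0$, we have $a_n>\varepsilon$ for infinitely many $n$. Put $c=(1-\kappa)\varepsilon/2$ and

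$$I=\big\{n\ge n_0:\ a_{n+1}>\max\{\varepsilon,\ a_n-c\beta_n\}\big\}.$$

**Claim 1.** *The set $I$ is infinite.*

Otherwise $a_{n+1}\le\max\{\varepsilon,a_n-c\beta_n\}$ for all $n$ from some $N$ on. Iterating gives $a_{n+1}\le\max\{\varepsilon,a_N-c\sum_{j=N}^n\beta_j\}$. Since $\sum_j\beta_j=\infty$, the right-hand side equals $\varepsilon$ for large $n$, contrary to the choice of $\varepsilon$.

**Claim 2.** *For $n\in I$, the unit vector $e_n=(x_{n+1}-u^*)/a_{n+1}$ satisfies*

$$(1-\kappa)a_{n+1}+\frac{1-\beta_n}{\beta_n}\,\delta_n\le c+\frac{\tau_n}{\beta_n}+\langle v,e_n\rangle.\tag{3.7}$$

Take the inner product of $e_n$ with

$$x_{n+1}-u^*=\beta_n\big(g(x_n)-g(u^*)\big)+(1-\beta_n)(z_n-u^*)+\beta_nv.$$

Since $\|g(x_n)-g(u^*)\|\le\kappa a_n$ and $\|z_n-u^*\|\le a_n+\tau_n-\delta_n$, we get

$$a_{n+1}\le\big(1-(1-\kappa)\beta_n\big)a_n+\tau_n-(1-\beta_n)\delta_n+\beta_n\langle v,e_n\rangle.$$

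For $n\in I$ we have $a_n<a_{n+1}+c\beta_n$, so the first term on the right is at most $(1-(1-\kappa)\beta_n)a_{n+1}+c\beta_n$. Rearranging and dividing by $\beta_n$ gives (3.7).

**Claim 3.** *Along a subsequence of $I$, $x_{n+1}$ converges weakly to some $q\in S$.*

All bounds and limits here are taken along $I$. The right-hand side of (3.7) is bounded, and both terms on the left are nonnegative. Hence $a_{n+1}$ is bounded and, since $\beta_n\to0$, we have $\delta_n\to0$. As $a_n<a_{n+1}+c$, the points $x_n$ are bounded, and so are $g(x_n)$, $\vartheta_n$ and $z_n$. By (3.5),

$$(1-\nu)\rho_n\le\delta_n\big(\|\vartheta_n-u^*\|+\|z_n-u^*\|\big)\to0.$$

Therefore $x_{n+1}-\vartheta_n=\beta_n(g(x_n)-z_n)+(z_n-\vartheta_n)\to0$. Choose a subsequence along which $\vartheta_n\rightharpoonup q$. Then $x_{n+1}\rightharpoonup q$, and $q\in S$ by Lemma 3.2(2). This proves Claim 3.

Finally, $(1-\kappa)a_{n+1}>2c$ for $n\in I$. So (3.7) gives $\langle v,e_n\rangle\ge c-\tau_n/\beta_n\ge c/2$ for large $n\in I$, and hence

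$$\langle v,x_{n+1}-u^*\rangle=a_{n+1}\langle v,e_n\rangle\ge\frac{c\varepsilon}{2}.$$

By Claim 3, $\langle v,q-u^*\rangle\ge c\varepsilon/2>0$ for some $q\in S$. This contradicts (3.6). Thus $a_n\to0$. □

**Remark 3.5.** We compare the proof with earlier ones.

(1) Inequality (3.7) replaces Claims 1–3 in the proof of [18, Theorem 3.5], that is, the boundedness induction and both estimates for $\|x_{n+1}-u^*\|^2$. The telescoping sum in our Claim 1 replaces the lemma of [15]. The inertial term contributes only the summand $\tau_n/\beta_n$. In a recursion for the squared distance it produces cross terms, which [18] controls through the bound on the iterates.

(2) Lemma 3.1, with its short applications in Lemma 3.2, replaces Lemmas 3.4, 3.7 and 3.9 of [18]. The comparison of projection residuals for different step sizes [18, Lemma 2.3] is not needed, because the rejection inequality already forces $w_k-t_k\to0$.

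(3) The idea of examining indices at which the distance fails to decrease is due to Maingé [13]; it also appears in [15, 2]. The alternative behind Claim 1, that an iterate is either close to the limit or gains a multiple of a nonsummable weight, is familiar from the subgradient method [16]. Keeping the descent term and dividing it by the viscosity weight is done in [17, Lemma 2.2]. Our contribution is to combine these ideas with the unit vector $e_n$. The bound $|\langle v,e_n\rangle|\le\|v\|$ requires no information about the iterates, whereas the corresponding term $\langle v,x_{n+1}-u^*\rangle$ in [17, 18] is controlled by a separate boundedness argument.

**Remark 3.6.** The same proof gives slightly more.

(1) The formula for $\vartheta_n$ is used only through $\|\vartheta_n-x_n\|\le\tau_n$. Theorem 3.4 therefore holds for any points $\vartheta_n$ satisfying this bound.

(2) Condition 5 is used only in Lemma 3.1, to ensure that either $q\in S$ or $\liminf_k\|At_k\|>0$. It may thus be weakened to the following: if $\{t_k\}\subset C$, $t_k\rightharpoonup q$ and $At_k\to0$, then $q\in S$. A monotone mapping satisfying Condition 2′ has this property, by Lemma 2.2(2) and the inequality $\langle Ax,x-t_k\rangle\ge\langle At_k,x-t_k\rangle$. This recovers the observation in [18, Remark 3.6] that Condition 5 can be dropped for monotone mappings.

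## 4. Conclusions

We have proved both strong convergence theorems of [18], under their original hypotheses, by one argument from basic Hilbert space facts. The extragradient step enters only through the descent estimate (3.5) and Lemma 3.2(2). Given these two properties, inequality (3.7) yields strong convergence without a prior bound on the iterates and without a lemma on recursive inequalities. The algorithms are unchanged, and numerical experiments can be found in [18].

## References

[1] K. Aoyama and F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl. **2014** (2014), Article 17.

[2] P. Barros, V. Guigues, R. Behling and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451.

[3] R. I. Boţ, E. R. Csetnek and P. T. Vuong, *The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces*, arXiv:1808.08084.

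[4] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

[5] R. W. Cottle and J. C. Yao, *Pseudo-monotone complementarity problems in Hilbert space*, J. Optim. Theory Appl. **75** (1992), 281–295.

[6] K. Goebel and S. Reich, *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*, Marcel Dekker, New York, 1984.

[7] S. He and C. Yang, *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal. **2013** (2013), Article ID 942315.

[8] A. N. Iusem and M. Nasri, *Korpelevich's method for variational inequality problems in Banach spaces*, J. Global Optim. **50** (2011), 59–76.

[9] H. Khatibzadeh and V. Mohebbi, *On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications*, arXiv:1611.02979.

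[10] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Mat. Metody **12** (1976), 747–756.

[11] R. Kraikaew and S. Saejung, *Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces*, J. Optim. Theory Appl. **163** (2014), 399–412.

[12] H. Liu and J. Yang, *Weak convergence of iterative methods for solving quasimonotone variational inequalities*, Comput. Optim. Appl. (2020), doi:10.1007/s10589-020-00217-8.

[13] P. E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

[14] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[15] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal. **75** (2012), 742–750.

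[16] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, 1985.

[17] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454.

[18] D. V. Thong, Q.-L. Dong, X.-H. Li, H. V. Thang, P. V. Nghia and N. T. C. Van, *Two extragradient methods for solving variational inequalities in real Hilbert spaces*, Linear Nonlinear Anal. **7** (2021), 387–411.

[19] P. T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl. **176** (2018), 399–409.
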